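# Understanding the Gap Between CoreCut and Regularized Spectral Clustering via Spatial Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Rohe explain the success of regularized spectral clustering by showing that it relaxes `CoreCut`, an objective that ignores small noisy sets. This paper shows how far that explanation can be pushed. We study a graph with independent edges in which two $m$-dimensional spatial communities are joined by a single edge. Unregularized spectral clustering recovers the communities exactly. Minimizing `CoreCut` recovers them almost exactly, for every value of the regularizer $\tau$. Yet regularized spectral clustering can do no better than a random guess.

We locate the transition up to logarithmic factors, in every dimension $m\ge2$ and at every degree from polylogarithmic upward. Below it, the misclassification rate tends to $0$. Above it, every sweep cut of the regularized eigenvector has a misclassification rate tending to $1/2$. For short-range graphs on $N$ nodes, the transition is at $\tau=N^{-1/2+o(1)}$ when $m=2$ and at $\tau=N^{-1/6+o(1)}$ when $m=3$. With $\tau$ equal to the expected degree, the failure persists up to degrees $N^{1/3-o(1)}$ and $N^{1/7-o(1)}$. There is no failure when $m\ge4$.

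## 1 Introduction

Spectral clustering without regularization (`Vanilla-SC`) often separates a handful of peripheral nodes from the rest of a sparse graph. A standard remedy (`Regularized-SC`) first adds weight $\tau/N$ to every pair of nodes [1]. Zhang and Rohe [20] trace the problem to small dangling trees, which have low conductance. They prove that the conductance of the regularized graph, `CoreCut`, prefers large cuts for a range of $\tau$. They then appeal to the Cheeger inequality to argue that `Regularized-SC` shares this advantage, and conclude that regularization prevents overfitting.

One would like to make the last step a theorem. A modest version would say that `Regularized-SC` succeeds whenever both `CoreCut` and `Vanilla-SC` do. This is false, already within the independent-edge model of [20].

**Definition 1.1.** Fix $m\ge2$. A **twin torus graph** has node set $V=V_+\cup V_-$, made of two copies of $(\mathbb Z/n\mathbb Z)^m$, so $N=2n^m$. Let $1\le R\le n/4$ be an integer and let $p\le1/2$.

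- Two distinct nodes of the same copy form a *candidate pair* if their sup-norm distance is at most $R$.
- Candidate pairs are edges independently with probability $p$. This gives expected degree $d=p((2R+1)^m-1)$.
- One fixed edge $ab$, the *bridge*, joins the two copies.

The outcome is governed by the number
$$\beta=\frac{\tau}{d+\tau}\cdot\frac{n^{2-m/2}}{R^2\sqrt d}.$$
The argument has four steps.

1. `CoreCut` identifies $V_+$ and $V_-$ for every $\tau\ge0$ (Theorem 3.1).
2. In the relaxation, regularization turns the noise in the degrees into a random potential (Fact 4.1).
3. When $\beta$ is small, this potential averages out and `Regularized-SC` succeeds (Theorem 4.3).
4. When $\beta$ is large, the eigenvector localizes. Its remaining entries are determined by local noise, so no threshold separates the communities (Theorem 4.6).

Earlier guarantees for regularization compare the noise with a population eigengap [12, 14, 17]. For blockmodels, [6] argues heuristically for a particular small $\tau$, and [7] proves optimal detection by the related Bethe Hessian. The lower bounds in [10, 16] use deterministic graphs on which unregularized sweeps fail. Here the unregularized sweep is exact, and the failure is caused by regularization together with sampling noise.

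The closest work concerns the adjacency matrix, which corresponds to $\tau=\infty$ in the matrix $H$ of Section 4. Burda et al. [4] argue heuristically that its leading eigenvector localizes on a diluted lattice, and [18] contrasts adjacency and Laplacian eigenvectors numerically on geometric graphs. The recent paper [2] proves a localization transition for the top adjacency eigenvectors of a band random graph at bandwidth $N^{3/5}$, with limiting profiles. That exponent is what $\beta=1$ gives formally for $m=1$. We treat all $m\ge2$ and all $\tau$, and we determine the error of the partition. Localization alone does not do this, because a localized vector can still have the correct sign at every node.

Several ideas are borrowed. The comparison of scales behind $\beta$ goes back to [11]. The proofs adapt Green's function sensitivity estimates [9], a coupling method for fluctuations [5], the idea of the isolation lemma [15], and the landscape function of [8].

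## 2 Notation

**Graph notation.** Let $A$ and $D$ be the adjacency and degree matrices of a twin torus graph $G$. Put $\Delta=D-A$ and $W=D-dI$. A superscript $\circ$ refers to the graph $G^\circ$ without the bridge. Put $\Delta_0=\mathbb E\Delta^\circ$ and $\mathcal E(f)=\langle f,\Delta_0f\rangle$. Distances are sup-norm distances within a copy and are infinite across copies. Products and quotients of vectors are entrywise, $\bar x$ is the mean of $x$, and $J=\mathbf 1\mathbf 1^T$.

**Graph cut notation.** Let $cut(S)$ count the edges leaving $S$, and let $vol_\tau(S)=\sum_{i\in S}(D_{ii}+\tau)$. For $\emptyset\ne S\subsetneq V$, define
$$\texttt{CoreCut}_\tau(S)=\frac{cut(S)+\frac\tau N|S||S^c|}{\min\{vol_\tau(S),vol_\tau(S^c)\}},\qquad \operatorname{err}(S)=\frac{\min\{|S\triangle V_+|,|S\triangle V_-|\}}N .$$
Thus $\texttt{CoreCut}_0$ is graph conductance. A random guess has error $1/2-o(1)$.

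**Notation for the algorithms.** Let $D_\tau=D+\tau I$ and $L_\tau=I-D_\tau^{-1/2}(A+\tau J/N)D_\tau^{-1/2}$. Let $v$ be a unit eigenvector for the second smallest eigenvalue $\lambda_2(L_\tau)$. The *sweep sets* are $\{j:v_j\ge v_i\}$ for $i\in V$. As in [20], `Regularized-SC` returns the sweep set with the smallest $\texttt{CoreCut}_\tau$. `Vanilla-SC` is the case $\tau=0$.

**Asymptotic notation.** We let $n\to\infty$. The parameters $R,p,\tau$ are deterministic and may depend on $n$. Put $\Lambda=(\log N)^3$. The following holds throughout.

**Assumption 2.1.** $d\ge\Lambda^{2C_0}$, where $C_0=C_0(m)$ is a sufficiently large constant.

All other constants $c,C,C_1,C_2$ depend only on $m$, and $C_0$ is chosen last. We write $x\lesssim y$ if $x\le\Lambda^Cy$, and $x=\tilde O(y)$ if $|x|\lesssim y$. We write $x\approx y$ if $x\lesssim y\lesssim x$, and $x\ll y$ if $x\lesssim\Lambda^{-cC_0}y$. So $\ll$ beats every fixed power of $\Lambda$ in the proofs.

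## 3 `CoreCut` finds the communities for every $\tau$.

**Theorem 3.1.** With probability $1-o(1)$, the following holds for all $\tau\ge0$ at once. Every $S$ with $\texttt{CoreCut}_\tau(S)\le\texttt{CoreCut}_\tau(V_+)$ has $\operatorname{err}(S)\lesssim d^{-1/2}$. If $\tau=0$, every such $S$ has $\operatorname{err}(S)=0$.

Any failure of `Regularized-SC` on this graph is therefore due to the relaxation.

## 4 `Regularized-SC` has an all-or-nothing threshold.

### 4.1 Regularization turns degree noise into a potential.

Define
$$\rho=\frac\tau{d+\tau},\qquad H=\Delta-\rho W,\qquad B=\frac{D_\tau}{d+\tau}=I+\frac{1-\rho}dW,\qquad K_t=H-tB .$$
Let $\mu_1\le\mu_2$ be the two smallest eigenvalues of $H\varphi=\mu B\varphi$. Their eigenvectors $\varphi_1\ge0$ and $\varphi_2$ are normalized by $\langle\varphi,B\varphi\rangle=1$.

**Fact 4.1.** Put $x=B^{-1/2}v$ and $E=(d+\tau)(\lambda_2(L_\tau)-\rho)$. Then
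$$K_Ex=\tau\bar x\,\mathbf 1,\qquad\langle\mathbf 1,Bx\rangle=0,\qquad \mu_1\le E=\min_{\langle\mathbf 1,Bf\rangle=0}\frac{\langle f,Hf\rangle-\tau N\bar f^2}{\langle f,Bf\rangle}\le\mu_2 .$$

This follows from the identity $D_\tau^{1/2}(L_\tau-\rho I)D_\tau^{1/2}=H-\tau J/N$ and rank-one interlacing.

The matrix $H$ is a Laplacian plus the random potential $-\rho W$, which vanishes at $\tau=0$. Confining a vector to a cube of side $\ell$ costs about $\kappa(\ell)$ in the Rayleigh quotient. The average of the potential over that cube fluctuates by about $\beta(\ell)\kappa(\ell)$. Here
$$\kappa(\ell)=\frac{dR^2}{\ell^2},\qquad\beta(\ell)=\frac{\rho\sqrt{d/\ell^m}}{\kappa(\ell)}=\frac{\rho\,\ell^{2-m/2}}{R^2\sqrt d},\qquad \beta=\beta(n).$$

### 4.2 Below the threshold, the potential averages out.

The potential can shift the spectrum by much more than $\kappa(\ell)$ even when $\beta(\ell)$ is small. In the continuum, such shifts require renormalization [13]. The next proposition removes the shift without computing it. It is used on both sides of the threshold.

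**Proposition 4.2.** There is a constant $C_1$ with the following property. Let $R\le\ell\le n$, $\beta(\ell)\le\Lambda^{-C_1}$ and $\kappa=\kappa(\ell)$. With probability at least $1-N^{-20}$, there are a vector $\psi$ and numbers $\mu$ and $\delta\le1/\Lambda$ such that
$$K^\circ_\mu\psi=\kappa(\mathbf 1-\psi),\qquad\|\psi-\mathbf 1\|_\infty\le\delta\lesssim\beta(\ell)+d^{-1/2},\qquad|\mu|\lesssim\min\{\rho\sqrt d,\ \rho^2+d/N\},$$
and, for every vector $y$,
$$\tfrac14\mathcal E(y)-\delta\kappa\|y\|^2\le\langle\psi y,K_\mu(\psi y)\rangle\le4\mathcal E(y)+\delta\kappa\|y\|^2.\tag{4.1}$$
Moreover, $\mu_1$, $\mu_2$ and $E$ lie within $2\delta\kappa$ of $\mu$.

**Theorem 4.3.** Suppose $\beta\le\Lambda^{-C_0}$. With probability $1-o(1)$, we have $\sqrt N\,v=\pm(\mathbf 1_{V_+}-\mathbf 1_{V_-})+o(1)$ uniformly over the nodes, and `Regularized-SC` has error $o(1)$. For $\tau=0$, the error is $0$.

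### 4.3 Above the threshold, every sweep cut is uninformative.

Suppose now that $\beta\ge\Lambda^{C_0}$, which forces $m\in\{2,3\}$. The two effects balance at
$$\ell_*=(R^2\sqrt d/\rho)^{2/(4-m)}=n\beta^{-2/(4-m)},\qquad\kappa_*=\kappa(\ell_*)=\rho\sqrt{d/\ell_*^m}.$$

**Proposition 4.4.** With probability $1-o(1)$, there is a union $U$ of $\tilde O(1)$ cubes of side $\tilde O(\ell_*)$ such that each $f\in\{\varphi_1,(\varphi_2)_+,(\varphi_2)_-\}$ satisfies $f_i\le N^{-10}\|f\|$ outside $U$.

If two wells of the potential in different communities were equally deep, their tails could still reveal the partition. The next result excludes such ties.

**Proposition 4.5.** With probability $1-o(1)$, $\mu_2-\mu_1\gtrsim\kappa_*$.

**Theorem 4.6.** Suppose $\beta\ge\Lambda^{C_0}$. With probability $1-o(1)$, all but $o(1)$ of $\|v\|^2$ lies on $\tilde O(N\beta^{-2m/(4-m)})$ nodes, and
$$\min_{S\text{ a sweep set}}\operatorname{err}(S)=\tfrac12-o(1).$$

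The bound covers every rule for choosing among sweep sets. This includes the rule based on unregularized conductance in the experiments of [20], and even a rule that knows the true labels.

## 5 Examples

Take $p=1/2$, so that $d$ is of order $R^m$. The table shows where `Regularized-SC` fails, up to powers of $\log N$. It succeeds on the other side of each bound. `Vanilla-SC` and exact minimization of `CoreCut` succeed throughout.

| Dimension | Polylogarithmic $d$: failure when | $\tau=d$: failure when |
|---|---|---|
| $m=2$ | $\tau>N^{-1/2}$ | $d<N^{1/3}$ |
| $m=3$ | $\tau>N^{-1/6}$ | $d<N^{1/7}$ |
| $m\ge4$ | never | never |

The choice $\tau=d$ is the population version of the average-degree rule in [17, 20]. The last row holds because $\beta\le d^{-1/2}$ when $m\ge4$.

The failure is a form of overfitting. On the weighted graph $\mathbb EA$ we have $W^\circ=0$, so the conclusions of Proposition 4.2 hold for every $\tau$ with $\psi=\mathbf 1$, $\mu=0$ and $\delta\lesssim1/d$. The proof of Theorem 4.3 then shows that the population eigenvector always identifies the communities.

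## 6 Discussion

These results do not contradict any theorem of [20]. They show that its guarantees for `CoreCut` cannot be transferred to `Regularized-SC` without a further assumption on the core of the graph. The Cheeger inequality does not supply one. It compares objective values, and all balanced sets with small boundary have nearly the same `CoreCut`.

We do not resolve the window $\Lambda^{-C_0}<\beta<\Lambda^{C_0}$. Theorems 4.3 and 4.6 take $\tau$ to be deterministic. Finally, Assumption 2.1 excludes bounded degrees, where dangling sets and potential wells occur together.

## 7 Appendix

### 7.1 Preliminary estimates

We use two published inequalities.

- *Matrix Bernstein* [19]. If $X_e$ are independent centered symmetric $N\times N$ matrices with $\|X_e\|\le r$ and $\|\sum\mathbb EX_e^2\|\le\sigma^2$, then $\mathbb P(\|\sum X_e\|\ge t)\le2N\exp(-t^2/(2\sigma^2+2rt/3))$.
- *Moment inequality* [3, Theorem 2]. Let $Z$ be a function of independent variables. Let $Z_e$ be its value after resampling variable $e$, and let $\mathcal V=\sum_e\mathbb E'(Z-Z_e)^2$, where $\mathbb E'$ averages over the resampling. Then $\|Z-\mathbb EZ\|_{L^q}\le C\sqrt q\,\|\sqrt{\mathcal V}\|_{L^q}$ for $q\ge2$.

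On each copy, the Fourier mode $k\in(-n/2,n/2]^m$ is an eigenvector of $\Delta_0$. Its eigenvalue is $p\sum_{|z|\le R}(1-\cos(2\pi k\cdot z/n))$, which is within constant factors of $d\min\{1,R^2|k|^2/n^2\}$. Summing over dyadic ranges of $|k|$ gives, for $s\ge d/N$ and $R\le\ell\le n$,
$$(\Delta_0^+)_{ii}\lesssim\frac1d,\qquad[(\Delta_0+s)^{-1}]_{ii}\lesssim\frac1d,\qquad[(\Delta_0+\kappa(\ell))^{-2}]_{ii}\lesssim\frac1{d^2}+\frac1{\kappa(\ell)^2\ell^m}.\tag{7.1}$$
Here $\Delta_0^+$ is the pseudoinverse. Taking $s=d/N$ gives
$$f_i^2\lesssim\mathcal E(f)/d+\|f\|^2/N.\tag{7.2}$$
The eigenvalue bound also gives $\|f-f(\cdot+z)\|^2\le C(1+|z|/R)^2\mathcal E(f)/d$. Partition $V$ into boxes with sides between $\ell$ and $2\ell$, where $\ell\ge R$, and let $f^{av}$ replace $f$ by its average on each box. Averaging over $|z|\le2\ell$ yields
$$\|f-f^{av}\|^2\le C\mathcal E(f)/\kappa(\ell).\tag{7.3}$$

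Orient each candidate pair so that its displacement is lexicographically positive. Call $G^\circ$ *typical* if it has the three properties below.

**Lemma 7.1.** With probability at least $1-e^{-\Lambda}$:

1. All in-degrees and out-degrees of $G^\circ$ are $d/2+\tilde O(\sqrt d)$. Hence $\|W\|\lesssim\sqrt d$ and $\|B-I\|\lesssim d^{-1/2}$.
2. $\Delta_0/2\preceq\Delta^\circ\preceq2\Delta_0$.
3. For all $\theta\in[0,1]$ and all $f$, $\ \theta|\langle f,W^\circ f\rangle|\le\mathcal E(f)/8+\tilde O(\theta^2+d/N)\|f\|^2$.

*Proof.* Part 1 is Bernstein's inequality.

For part 2, conjugate $\Delta^\circ-\Delta_0$ by $(\Delta_0^+)^{1/2}$. By (7.1), matrix Bernstein applies with $r,\sigma^2\lesssim1/d$.

For part 3, put $\Gamma=(\Delta_0+s)^{-1}$. Then $\Gamma^{1/2}W^\circ\Gamma^{1/2}=\sum_e(A_e-p)Y_e$, where $Y_e\succeq0$, $\|Y_e\|\lesssim1/d$ and $\sum_e pY_e=d\Gamma$. So $r\lesssim1/d$ and $\sigma^2\lesssim1/s$. The norm is therefore $\tilde O(s^{-1/2}+1/d)$ for all dyadic $s\in[d/N,N]$ at once. Choose $s$ of order $\Lambda^C\theta^2+d/N$. ∎

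We also need three algebraic facts. First, adding an edge $ij$ changes $\langle f,K_tf\rangle$ by
$$(f_i-f_j)^2-\lambda(f_i^2+f_j^2),\qquad\lambda=\rho+t/(d+\tau).\tag{7.4}$$
Here $\lambda=(1+o(1))\rho$ whenever $|t|\lesssim\rho\sqrt d$. Second, for all vectors $\chi$ and $f$,
$$\langle\chi f,K_t(\chi f)\rangle=\langle\chi^2f,K_tf\rangle+\sum_{\text{edges }ij}f_if_j(\chi_i-\chi_j)^2.\tag{7.5}$$
Third, $K_t$ has nonpositive off-diagonal entries. So $K_tf_\pm\le0$ at every node where $K_tf=0$. A principal submatrix $K$ is positive definite if it maps some positive vector to a positive vector. When $K$ is positive definite, $K^{-1}$ has nonnegative entries and $(K^{-1})_{ii}\ge1/K_{ii}$.

### 7.2 Proof of Theorem 3.1

Assume $G^\circ$ is typical. Put $\xi=\mathbf 1_S-\mathbf 1_{S^c}$, so that $\mathcal E(\xi)\le8\,cut(S)$. Let $k$ be the sum over the two copies of the size of the smaller side within that copy. We claim
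$$cut(S)\ge c(dR/n)k.\tag{7.6}$$
The function $F(z)=\#\{i:\xi_i\ne\xi_{i+z}\}$ is subadditive. For $|z|\le R$, average $F(z)\le F(y)+F(z-y)$ over those $y$ with $|y|,|z-y|\le R$. This gives $F(z)\le C\mathcal E(\xi)/d$. Hence $F(z)\le C(n/R)\mathcal E(\xi)/d$ for all $z$. The average of $F$ over the torus is at least $k$, which proves (7.6).

Put $\tilde\xi=\langle\mathbf 1,B\xi\rangle/\langle\mathbf 1,B\mathbf 1\rangle$. Up to a factor that does not depend on $S$, $\texttt{CoreCut}_\tau(S)$ equals
$$\Phi(S)=\frac{4\,cut(S)/N+\tau(1-\bar\xi^2)}{1-|\tilde\xi|}.$$
By Lemma 7.1(1), $1-|\tilde\xi|=(1+o(1))(1-|\bar\xi|)$. By Lemma 7.1(3) with $\theta^2=d/N$ and Cauchy–Schwarz,
$$|\tilde\xi-\bar\xi|=\frac{|\langle\mathbf 1,W(\xi-\bar\xi\mathbf 1)\rangle|}{(d+\tau)\langle\mathbf 1,B\mathbf 1\rangle}\lesssim\frac1{d+\tau}\sqrt{\frac{cut(S)+d}N}.\tag{7.7}$$
In particular, $\Phi(V_+)\le\tau+\tilde O(\sqrt{d/N})$. Now suppose $\Phi(S)\le\Phi(V_+)$.

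If $|\bar\xi|\ge1/4$, the smaller of $S$ and $S^c$ occupies at most $3/4$ of either copy, so $k$ is at least a third of its size. Then (7.6) gives $\Phi(S)\ge\tau+cdR/n$. This is impossible, since $dR/n\ge d/\sqrt N\gg\sqrt{d/N}$.

So $|\bar\xi|<1/4$ and $|\tilde\xi|\le1/3$. Using $\bar\xi^2\le|\tilde\xi|+2(\tilde\xi-\bar\xi)^2$ and then (7.7),
$$\Phi(S)\ge4\,cut(S)/N+\tau-3\tau(\tilde\xi-\bar\xi)^2\ge\tau+3\,cut(S)/N-\tilde O(1/N).$$
Thus $cut(S)\lesssim\sqrt{Nd}$, and (7.6) gives $k\lesssim N/\sqrt d$. Together with $|\bar\xi|<1/4$, this bounds the error.

If $\tau=0$, then $\Phi(S)\le\Phi(V_+)$ forces $cut(S)\le1$. By the first bound in (7.1), a set that splits a copy has $\mathcal E(\xi)\gtrsim d$. So $S$ is $V_+$ or $V_-$. ∎

### 7.3 Proof of Proposition 4.2

Put $\alpha=\beta(\ell)+d^{-1/2}$ and $\hat H=H^\circ+\kappa(I-J/N)$. For typical $G^\circ$, let $\mu$ be the smallest eigenvalue of $\hat H\psi=\mu B^\circ\psi$. By Perron–Frobenius, it has a unique eigenvector with $\bar\psi=1$, and this vector is positive. Then $K^\circ_\mu\psi=\kappa(\mathbf 1-\psi)$. The bounds on $\mu$ follow from Lemma 7.1, with test vector $\mathbf 1$ for the upper bounds.

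Put $h=\log\psi$ and $\operatorname{osc}h=\max h-\min h$. We show that $\operatorname{osc}h\lesssim\alpha$.

**Step 1: the Green's function.** Suppose $G^\circ$ is typical and $\operatorname{osc}h\le1$. The matrix $\mathcal L=\operatorname{diag}(\psi)(\hat H-\mu B^\circ)\operatorname{diag}(\psi)$ is the Laplacian with weights $\psi_i\psi_j(A^\circ_{ij}+\kappa/N)$. On $\mathbf 1^\perp$ it is within constant factors of $\Delta_0+\kappa$. Put $\Gamma=(\Delta_0+\kappa)^{-1}$.

Fix nodes $o,o'$, and let $g$ solve $\mathcal Lg=\mathbf 1_o-\mathbf 1_{o'}$ with $\bar g=0$. By the maximum principle and (7.1),
$$\|g\|_\infty\le g_o-g_{o'}=\langle g,\mathcal Lg\rangle\lesssim1/d,\qquad\mathcal E(g)+\kappa\|g\|^2\lesssim1/d.\tag{7.8}$$

Let $g_{\rm med}$ be a median of $g$. For $t>0$, put $f=\min\{(g-g_{\rm med})_+,t\}$. Then $\langle f,\mathcal Lf\rangle\le\langle f,\mathcal Lg\rangle\le t$. Let $S=\{f=t\}$, choose $S'\subset\{f=0\}$ of the same size, and put $z=\mathbf 1_S-\mathbf 1_{S'}$. Then
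$$t^2|S|^2=\langle f,z\rangle^2\le Ct\langle z,\Gamma z\rangle\le Ct\,\|z\|_1\|z\|\sqrt{(\Gamma^2)_{oo}} .$$
So $|S|\le C(\Gamma^2)_{oo}/t^2$, and the same holds below the median. Integrate against $2t\,dt$ over $[N^{-2},1]$; smaller $t$ contribute negligibly. This gives $\|g\|^2\lesssim(\Gamma^2)_{oo}$. By (7.1),
$$\rho^2d\,\|g\|^2\lesssim\alpha^2.\tag{7.9}$$

**Step 2: flipping one pair.** Flip $e=ij$, and suppose the new graph is also typical. Write its positive eigenvector as $\psi y$, scaled so that $\max y=1$. Let $Y$ be the matrix of the form (7.4) with $t=\mu$. Put $w=\pm\psi\,Y(\psi y)$, with the plus sign when the edge is added. This vector is supported on $\{i,j\}$.

Multiplying the new eigenvalue equation by $\psi$ gives
$$\mathcal Ly=-w+s\pi,\qquad s=w_i+w_j.$$
Here $\pi$ is the probability vector proportional to $B'\psi^2y$, where $B'$ is the new $B^\circ$. The value of $s$ comes from summing the entries. Pairing with $g$ gives
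$$y_o-y_{o'}=-w_i(g_i-g_j)-sg_j+s\langle g,\pi\rangle.\tag{7.10}$$
We have $\|w\|_1\le C(\rho+|\psi_i-\psi_j|+\operatorname{osc}y)$. Since $o$ and $o'$ are arbitrary, (7.8) and (7.10) imply
$$\operatorname{osc}y\lesssim(\rho+|\psi_i-\psi_j|)/d.\tag{7.11}$$
In particular, $y\ge1/2$ and $\pi\le C/N$. Let $\nabla_e$ denote the change under the flip, and put $\hat g=|g|+\|g\|/\sqrt N$. Then (7.10) gives
$$|\nabla_e(h_o-h_{o'})|\le C\big(|g_i-g_j|+\rho\hat g_j+|\psi_i-\psi_j|\hat g_j\big).$$

Square this and sum over $e$ with weights $p+A_e$. The first two terms contribute $\tilde O(\alpha^2)$ by (7.8) and (7.9). For the third, put $r=\hat g/\psi$. Then $|\psi_i-\psi_j|\hat g_j\le C|\hat g_i-\hat g_j|+C|r_i-r_j|$. Also $\mathcal E(\hat g)\le\mathcal E(g)$. By Lemma 7.1 and $d/N\le\kappa$,
$$\mathcal E(r)\le C\langle r,\mathcal Lr\rangle=C\langle\hat g,(\hat H-\mu B^\circ)\hat g\rangle\lesssim\mathcal E(g)+(\rho^2+\kappa)\|g\|^2\lesssim\alpha^2 .$$
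Hence, if every single flip leaves the graph typical,
$$\sum_e(p+A_e)|\nabla_e(h_o-h_{o'})|^2\lesssim\alpha^2.\tag{7.12}$$

**Step 3: concentration.** Define
$$M=\Lambda^{-1}\log\sum_{o,o'}e^{\Lambda(h_o-h_{o'})},$$
so that $\operatorname{osc}h\le M\le\operatorname{osc}h+o(1)$. In the setting of Step 2, a flip changes each exponent by $o(1)$. So $|\nabla_eM|$ is at most a constant times an average of the $|\nabla_e(h_o-h_{o'})|$, with weights that do not depend on $e$. By Jensen's inequality, $M$ also satisfies (7.12).

Let $\zeta$ equal $1$ below $1/4$, equal $0$ above $1/2$, and be linear in between. Put $Z=\zeta(M)(h_o-h_{o'})$ on typical graphs and $Z=0$ otherwise. Translations and the exchange of the two copies act transitively on $V$. They preserve the law of $G^\circ$, typicality and $M$. Therefore $\mathbb EZ=0$.

Suppose the graph and all its single flips are typical. This fails with probability at most $N^4e^{-\Lambda}$, since $p\ge1/N$. If $\operatorname{osc}h\le1$, then (7.12) gives $\mathcal V\lesssim\alpha^2$. If $\operatorname{osc}h>1$, then $\mathcal V=0$. Indeed, a flipped graph with $M<1/2$ would contradict (7.11) applied to that graph. In all cases $\mathcal V\le N^2$.

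The moment inequality with $q=\log N$ and Markov's inequality now give $|Z|\lesssim\alpha$ outside an event of probability $\Lambda^{-\log N}$.

**Step 4: continuation.** Steps 1–3 remain valid when $\rho$ is replaced by any $\rho'\in[0,\rho]$ in $H$ and $B$. Take a union bound over $o$, $o'$ and a grid of spacing at most $N^{-10}$ from $0$ to $\rho$.

At $\rho'=0$ we have $\psi=\mathbf 1$. Suppose $\operatorname{osc}h\le1/8$ at one grid point. Moving to the next changes $\hat H-\mu B^\circ$, with $\mu$ held fixed, by a diagonal matrix of norm at most $N^{-8}$. The equation $\mathcal Ly=-w+s\pi$ then holds with $|s|\le\|w\|_1\le CN^{-7}$. By (7.8), $\operatorname{osc}y=o(1)$. So $M\le1/4$ at the next point, where consequently $Z=h_o-h_{o'}$ and $\operatorname{osc}h\lesssim\alpha$. For large $C_1$ this is below $1/8$, and the induction continues.

Finally, apply (7.5) in $G^\circ$ with $f=\psi$ and $\chi=y$. By (7.2), the bridge changes the result by $\tilde O(\mathcal E(y)/d+\|y\|^2/N)$, and $1/N\le\kappa/d$. This proves (4.1). The bounds on $\mu_1$ and $\mu_2$ follow by min-max, using vectors $y$ that are constant on each copy. Fact 4.1 then bounds $E$. ∎

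### 7.4 Proof of Theorem 4.3

Apply Proposition 4.2 with $\ell=n$, and put $\alpha=\beta+d^{-1/2}\ll1$. Scale $x$ so that $\|x\|_\infty=1$. The entries of $K_E\psi$ are $\tilde O(\alpha\kappa)$, apart from additional $O(1)$ terms at $a$ and $b$. Pairing $K_Ex=\tau\bar x\mathbf 1$ with $\psi$ therefore gives $|\tau\bar x|\lesssim\alpha\kappa$.

Let $\mathcal L_0$ be the Laplacian with weights $\psi_i\psi_jA^\circ_{ij}$. The equation for $y=x/\psi$ becomes $\mathcal L_0y=w+w'$. Here $\|w\|_\infty\lesssim\alpha\kappa$, and $w'$ is bounded and supported on $\{a,b\}$.

On each copy, $\mathcal L_0$ has spectral gap at least $c\kappa$. So there
$$\|e^{-t\mathcal L_0}(w-\bar w)\|_\infty\le\min\{2,\sqrt Ne^{-c\kappa t}\}\|w\|_\infty .$$
Integrating in $t$ gives $\|\mathcal L_0^+w\|_\infty\lesssim\alpha$. The entries of $\mathcal L_0^+$ are bounded by its largest diagonal entry, which is $\tilde O(1/d)$ by (7.1). Hence $y$, and also $x$, is within $o(1)$ of a constant on each copy.

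Since $\langle\mathbf 1,Bx\rangle=0$, the two constants are opposite up to $o(1)$. This proves the claim about $v$. In particular, $V_+$ or $V_-$ is a sweep set, so Theorem 3.1 applies to the output. ∎

### 7.5 Proof of Proposition 4.4

The following setup is used for the rest of the paper. We have $R\sqrt d/\rho\le\ell_*\ll n$, and hence $d/N\ll\kappa_*\le\rho^2$. Define three lengths, all $\approx\ell_*$, by
$$\beta(\ell_2)=\Lambda^{-C_1},\qquad\ell_1=\lceil\ell_2/\Lambda\rceil,\qquad\beta(\ell_3)=\Lambda^2.$$
Partition $V$ into *cells* with sides between $\ell_1$ and $2\ell_1$. Let $\mathcal B$ be the event that $G^\circ$ is typical and Proposition 4.2 holds with $\kappa=\kappa(\ell_2)$.

On $\mathcal B$, call $f$ *low* if $\langle f,Hf\rangle\le(\mu+\kappa)\langle f,Bf\rangle$. The vectors $\varphi_1$ and $(\varphi_2)_\pm$ are low. Every low vector satisfies
$$\mathcal E(f)\lesssim\rho^2\|f\|^2,\qquad\|f-f^{av}\|\le C\|f\|/\Lambda,\tag{7.13}$$
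where averages are over cells. The first bound follows from Lemma 7.1 and (7.2). For the second, (4.1) gives $\mathcal E(f/\psi)\le C\kappa\|f\|^2$. Now use (7.3) and $\|\psi-\mathbf 1\|_\infty\le1/\Lambda$.

**Step 1: local eigenvalues fluctuate.** Let $Q_z$ be the set of nodes within distance $\ell_3$ of $z$. Let $e_z$ be the minimum of $\langle f,H^\circ f\rangle/\langle f,B^\circ f\rangle$ over $f$ supported in $Q_z$. Its distribution function $F$ does not depend on $z$, so take $z$ far from the bridge. Put
$$\theta=\Lambda^{-1}(d\ell_3^m)^{-1/2},\qquad\eta=\rho\theta d/2=\Lambda\kappa(\ell_3)/2.$$
We claim that, for every $t$,
$$F(t+\eta)\le15F(t)+N^{-10}.\tag{7.14}$$

Consider the $M$ candidate pairs that meet $Q_z$. Add each absent one with probability $\theta p/(1-p)$, so that the edge probability becomes $p(1+\theta)$. At a configuration with $X$ such edges, the log-likelihood ratio of the new law to the old is at most $2\theta(X-Mp)_+$. By Bernstein's inequality, this exceeds $2$ with probability at most $e^{-\Lambda}$ under the new law. So the new value $e_z'$ satisfies $\mathbb P(e_z'\le t)\le e^2F(t)+e^{-\Lambda}$.

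Now condition on a graph in $\mathcal B$, and let $f$ be a unit minimizer for $e_z$. Put $\chi_z(i)=(1-|i-z|/\ell_3)_+$. By (4.1) with $y=\chi_z$, the vector $f$ is low, and $|e_z|\lesssim\rho^2$. We sum (7.4) over the added edges.

- The terms $(f_i-f_j)^2$ have total mean at most $2\theta\mathcal E(f)\ll\eta$.
- Since $|f^{av}|\le\ell_1^{-m/2}$, (7.13) shows that nodes with $f_i^2\le4\ell_1^{-m}$ carry mass $1-o(1)$. Their contribution to $\sum(f_i^2+f_j^2)$ has mean $(1-o(1))\theta d$. It is a sum of independent terms, each at most $8\ell_1^{-m}\ll\theta d$, so it concentrates.

The denominator remains $1+o(1)$ with probability $1-o(1)$. So $e_z'\le e_z-\eta$ with conditional probability at least $1/2$. Since $2e^2<15$, this proves (7.14).

**Step 2: there are few wells.** Let $\mathcal Z$ be a maximal $(\ell_3/2)$-separated set of nodes. Let $t_*$ be the least $t$ with $F(t)\ge\Lambda/|\mathcal Z|$.

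A constant fraction of $\mathcal Z$ can be chosen $3\ell_3$-separated and away from the bridge. The corresponding $e_z$ are independent, so with probability $1-o(1)$ two of them are at most $t_*$. No edge joins their cubes, so $\mu_2\le t_*$ by min-max.

Call $z\in\mathcal Z$ a *well* if $e_z<t_*+\eta$ or if $z$ is within $2\ell_3$ of $a$ or $b$. By (7.14), $\mathbb P(e_z<t_*+\eta)\le16\Lambda/|\mathcal Z|$. So there are at most $\Lambda^2$ wells with probability $1-o(1)$.

**Step 3: decay.** Each $f$ in the statement is nonnegative and satisfies $K_tf\le0$ for some $t\le t_*$. If $z\in\mathcal Z$ is not a well, (7.5) gives
$$\tfrac\eta2\|\chi_zf\|^2\le C\kappa(\ell_3)\sum_{|i-z|\le2\ell_3}f_i^2\le C\kappa(\ell_3)\max_{z'\in\mathcal Z,\ |z'-z|\le3\ell_3}\|\chi_{z'}f\|^2 .$$
Each application gains a factor $C/\Lambda$. Iterating $\lfloor\Lambda\rfloor$ times proves the proposition, with $U$ the set of nodes within $4\Lambda\ell_3$ of a well. ∎

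### 7.6 Proof of Proposition 4.5

We perturb the graph without changing its law. A near tie would make $\mu_1$ decrease on average, so near ties must be rare.

**Step 1: the perturbation.** Assign each candidate pair to the cell containing its tail. Suppose cell $P$ owns $M_P$ pairs, of which $X_P$ are edges. Put $\sigma^2=d\ell_*^m$, so that $pM_P\approx\sigma^2$ and $\kappa_*=\rho d/\sigma$. Add to $\mathcal B$ the condition $|X_P-pM_P|\lesssim\sigma$ for all $P$, which fails with probability at most $e^{-\Lambda}$.

Let $\varepsilon=\Lambda^{-C_2}$. The implicit constants in this proof do not depend on $C_2$. Independently for each cell, draw
$$X_P'=\operatorname{Bin}(X_P,1-\varepsilon+\varepsilon p)+\operatorname{Bin}(M_P-X_P,\varepsilon p),\qquad\xi_P=X_P'-X_P .$$
Form $G'$ by adding $\xi_P$ uniformly chosen absent pairs of $P$, or by deleting $-\xi_P$ uniformly chosen edges of $P$. The count $X_P'$ is $\operatorname{Bin}(M_P,p)$, and the new edge set is uniform given its size. So $G'$ has the law of $G$, and $\mathbb E(\mu_1'-\mu_1)=0$.

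Given $G\in\mathcal B$, the $\xi_P$ are independent and have variance of order $\varepsilon pM_P$. They satisfy
$$|\mathbb E\xi_P|\lesssim\varepsilon\sigma,\qquad\mathbb E|\xi_P|\lesssim\sigma,\qquad\inf_s\mathbb E|\xi_P-s|\gtrsim\sqrt\varepsilon\,\sigma,\tag{7.15}$$
the last by the central limit theorem. Each pair $e$ is flipped with probability $\tilde O((p+A_e)/\sigma)$.

**Step 2: its effect on a test vector.** Let $f$ be low, with $\langle f,Bf\rangle=1$, and put $m_P(f)=\sum_{i\in P}f_i^2$. Let $Y_f$ be the change in $\langle f,K_{\mu_1}f\rangle$, with $\mu_1$ held fixed. By (7.4), writing $i$ for the tail of $e=ij$,
$$Y_f=\sum_e(A'_e-A_e)(-2\lambda f_i^2+r_e),\qquad r_e=(f_i-f_j)^2+\lambda(f_i^2-f_j^2).$$
By (7.13) and Cauchy–Schwarz, $\sum_e(p+A_e)|r_e|\lesssim\rho\sqrt d$. So, given $G$, the $r_e$ contribute $\tilde O(\kappa_*/\sqrt d)$ in absolute mean, and $\mathbb E|Y_f|\lesssim\kappa_*$.

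Each node of $P$ is the tail of a fraction $(1+\tilde O(d^{-1/2}))/|P|$ of the edges of $P$. The same holds for absent pairs. Therefore $\mathbb E[Y_f\mid G,\xi]$ equals
$$T_f=-2\lambda\sum_P\xi_P\,m_P(f)/|P|,$$
up to an error of absolute mean $\tilde O(\kappa_*/\sqrt d)$. By (7.15), $|\mathbb E[T_f\mid G]|\lesssim\varepsilon\kappa_*$.

The variational principle gives
$$\mu_1'-\mu_1\le\frac{\langle f,K_{\mu_1}f\rangle+Y_f}{\langle f,B'f\rangle}.\tag{7.16}$$
If $G'$ is typical, the denominator is $1+\tilde O(d^{-1/2})$. Replacing it by $1$ costs another $\tilde O(\kappa_*/\sqrt d)$ in mean. Since $B\succeq\rho I\succeq I/N$, all terms in (7.16) are always $O(N^3)$. So the cases where $G\notin\mathcal B$ or $G'$ is not typical contribute $O(N^{-10})$ to the overall mean. We leave them out of the conditional bounds below.

**Step 3: ties are rare.** Taking $f=\varphi_1$ in (7.16) bounds the conditional mean of $\mu_1'-\mu_1$ above by $\tilde O((\varepsilon+d^{-1/2})\kappa_*)$.

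Let $\mathcal D$ be the event that $\mathcal B$ and Proposition 4.4 hold and $\mu_2-\mu_1\le\varepsilon\kappa_*$. On $\mathcal D$, let $f$ and $f'$ be the normalized positive and negative parts of $\varphi_2$. Both are nonzero, and both have $K_{\mu_1}$-form at most $\varepsilon\kappa_*$.

On each cell, one of $f$ and $f'$ vanishes on at least half the nodes. For that vector, $m_P$ is at most twice the sum of squared deviations from its cell average. So (7.13) gives $\sum_P\min\{m_P(f),m_P(f')\}=o(1)$. By Proposition 4.4, $\tilde O(1)$ cells carry mass $1-o(1)$ of $f$. Hence some cell has $m_P(f)-m_P(f')\gtrsim1$. Independence and (7.15) then give
$$\mathbb E[\,|T_f-T_{f'}|\mid G]\gtrsim\sqrt\varepsilon\,\kappa_*.$$

After seeing $\xi$, use in (7.16) whichever of $f$ and $f'$ has the smaller $T$. The minimum of two numbers is their average minus half their distance. Averaging over $G$ gives
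$$0\le\tilde O\big((\varepsilon+d^{-1/2})\kappa_*\big)-\Lambda^{-C}\sqrt\varepsilon\,\kappa_*\,\mathbb P(\mathcal D).$$
Thus $\mathbb P(\mathcal D)\lesssim\sqrt\varepsilon+(\varepsilon d)^{-1/2}$. This is $o(1)$ once $C_2$, and then $C_0$, are large. ∎

### 7.7 Proof of Theorem 4.6

Put $\gamma=\varepsilon\kappa_*/2$, so that $\gamma\approx\kappa_*$ and $\gamma\gg1/N$. In Steps 1 and 2 we work on the event that $\mathcal B$ and Proposition 4.4 hold and $\mu_2-\mu_1\ge2\gamma$. There $\|\varphi_1\|_1^2\lesssim\ell_*^m\ll N$.

**Step 1: the eigenvector localizes.** Let $s=\langle\mathbf 1,B\varphi_1\rangle/\langle\mathbf 1,B\psi\rangle\le2\|\varphi_1\|_1/N$. Use the test vector $\varphi_1-s\psi$ in Fact 4.1. Since $K_{\mu_1}\varphi_1=0$, (4.1) gives
$$E-\mu_1\le Cs^2\langle\psi,K_{\mu_1}\psi\rangle\lesssim\kappa_*\|\varphi_1\|_1^2/N\ll\gamma.\tag{7.17}$$
So $\mu_2-E\ge\gamma$. If $\bar x$ were $0$, then $x$ would be a multiple of $\varphi_1$, contradicting $\langle\mathbf 1,Bx\rangle=0$. We may therefore rescale $x$ so that
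$$K_Ex=\mathbf 1.$$

Write $x=c_1\varphi_1+x^\perp$ with $\langle\varphi_1,Bx^\perp\rangle=0$. Then $\|x^\perp\|\le C\sqrt N/\gamma$ and $|c_1|(E-\mu_1)=\|\varphi_1\|_1$. By (7.17),
$$\|x^\perp\|/|c_1|\lesssim\|\varphi_1\|_1/\sqrt N\ll1 .$$
So $v$ is within $o(1)$ of $\pm\varphi_1$ in norm, and Proposition 4.4 gives the first claim. The relation $\langle\mathbf 1,Bx\rangle=0$ also gives $|c_1|\le C\sqrt N\|x^\perp\|$. Hence $\|x\|\le N^2$.

**Step 2: most entries are local.** Put $\ell_4=\lceil\Lambda^2R\sqrt{d/\gamma}\rceil\approx\ell_*$. Partition both copies in the same way into *tiles* with sides between $\ell_4$ and $2\ell_4$. For a tile $T$, let $T^+$ be the set of nodes within distance $\ell_4$ of $T$.

Let $t$ be deterministic with $|t|\lesssim\rho^2$. If $K_t^\circ$ restricted to $T^+$ is positive definite, let $u$ solve $K_t^\circ u=\mathbf 1$ on $T^+$ and vanish elsewhere. Put $X_i(t)=(B^\circ_{ii})^{1/2}u_i$ for $i\in T$. If the restriction is not positive definite, put $X_i(t)=-\infty$. These variables depend only on pairs meeting $T^+$, and they have the same law on both copies.

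By min-max, two disjoint sets with no edge between them cannot both support a vector with Rayleigh quotient below $\mu_2$. So for all but $O(1)$ tiles, $T^+$ avoids the bridge and $K_E\succeq\gamma/2$ on $T^+$.

For such a tile, let $u$ be the solution at $t=E$, and put $f=|x-u|$. Then $K_Ef\le0$ on $T^+$. Let $m_k$ be the sum of $f_i^2$ over nodes within $k\ell_4/\Lambda$ of $T$. Applying (7.5) with cutoffs of slope $2\Lambda/\ell_4$ gives
$$\gamma\,m_k\le C\Lambda^2\kappa(\ell_4)\,m_{k+1}\le C\gamma\Lambda^{-2}m_{k+1}\qquad(0\le k\le\Lambda-1).$$
Since $\|f\|\le2N^2$, it follows that $f\le N^{-20}$ on $T$. Replacing $E$ by the nearest $t\in N^{-20}\mathbb Z$ changes $u$ by at most $CN^{-20}\sqrt N/\gamma^2$. For this $t$, and for all but $o(N)$ nodes,
$$|(B^{1/2}x)_i-X_i(t)|\le N^{-15}.\tag{7.18}$$

**Step 3: the local values have no atoms.** We must ensure that the errors in (7.18) cannot reorder many nodes. Fix $t$, a tile $T$ and an interval $I$ of length $N^{-10}$. Choose $i\in T$ uniformly. We claim that, uniformly in $t$, $T$ and $I$,
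$$\mathbb P(X_i(t)\in I)=o(1).\tag{7.19}$$

Suppose $G^\circ$ is typical and $X_i(t)$ is finite, so that $u\ge1/(2d)$ on $T^+$. Let $\chi$ equal $1$ within distance $R$ of $T$, vanish outside $T^+$, and have slope at most $2/\ell_4$. Apply (7.5) to $f=u$ with multiplier $\chi/u$. Together with Lemma 7.1, this gives
$$\sum_{\text{edges }jk\text{ meeting }T}\frac{(u_j-u_k)^2}{u_ju_k}\le\langle\chi,K^\circ_t\chi\rangle\lesssim\rho^2|T|.$$
So a uniformly chosen neighbor $j$ of $i$ satisfies $|u_j/u_i-1|\le\rho/10$, except with probability $\tilde O(1/d)$.

In that case, delete the edge $ij$ and let $K'$ be the new restricted matrix. By (7.4),
$$K'u=\mathbf 1+(u_j-(1-\lambda)u_i)\mathbf 1_i+(u_i-(1-\lambda)u_j)\mathbf 1_j\ \ge\ \mathbf 1+\tfrac\rho2u_i\mathbf 1_i .$$
So $K'$ is positive definite, and the new solution $u'$ satisfies $u_i-u_i'\ge\rho/(8d^2)$. The entry $B^\circ_{ii}$ does not increase. Thus $X_i(t)$ stays finite and drops by at least $N^{-4}$.

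Now delete $\lceil\Lambda\rceil$ uniformly chosen edges at $i$, one at a time. The degree of $i$ is binomial with variance at least $d/2$, and its neighbor set is uniform given the degree. So each intermediate graph, jointly with $i$, is within total variation distance $O(\Lambda/\sqrt d)$ of the original. With probability $1-o(1)$, the previous paragraph then applies at every step where $X_i(t)$ is finite. In that case at most one of the graphs has $X_i(t)\in I$. Averaging over the steps bounds the probability in (7.19) by $1/\Lambda+o(1)$.

**Step 4: counting.** Let $n_\pm(t,s)=\#\{i\in V_\pm:X_i(t)\ge s\}$. These two counts have the same mean. The tiles split into $O(1)$ classes, within each of which their contributions are independent. By Hoeffding's inequality, each count is within $N/\Lambda$ of its mean, except with probability
$$C\exp(-cN/(\Lambda^2\ell_4^m))\le e^{-\Lambda}.$$
So this holds at once for all $t\in N^{-20}\mathbb Z$ with $|t|\lesssim\rho^2$ and all $s\in N^{-12}\mathbb Z$ with $|s|\le N^3$.

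Let $S$ be an upper level set of $B^{1/2}x$, strict or not. By (7.18), up to $o(N)$ nodes, $S$ lies between $\{X_i(t)\ge s_2\}$ and $\{X_i(t)\ge s_1\}$ for grid points with $0<s_2-s_1\le N^{-10}$. By (7.19), the corresponding mean counts differ by $o(N)$. Hence, uniformly in $S$,
$$|S\cap V_+|-|S\cap V_-|=o(N).$$
Since $v$ is a multiple of $B^{1/2}x$, every sweep set is such an $S$ or its complement. Finally,
$$\operatorname{err}(S)=\operatorname{err}(S^c)=\frac12-\frac{\big||S\cap V_+|-|S\cap V_-|\big|}N=\frac12-o(1).\qquad∎$$
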